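# A Short Proof of Asymptotic Normality for Kernel Estimators of the Spot Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on the covariance of asset returns at a given moment rests on central limit theorems for kernel-weighted realized covariance. We give a short, self-contained proof of the theorems of Mustafayeva and Wang (2019) for this estimator. One Gaussian integral yields the centering, the asymptotic covariance, the normality and the negligibility of the drift together, for both fixed and shrinking bandwidth. No central limit theorem is invoked. Because the limit does not depend on the drift, the same calculation also lets us drop the independence of volatility and Brownian motion. The result for the threshold estimator follows path by path.

***Keywords:*** spot covariance; kernel smoothing; Gaussian quadratic form; stable convergence; threshold estimator

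## 1 Introduction

The spot covariance matrix describes how asset prices move together at one instant, and it is an input to intraday hedging and risk measurement. A natural estimator averages the outer products of nearby returns with kernel weights. Mustafayeva and Wang (2019), hereafter MW, state that this estimator is asymptotically normal as the bandwidth shrinks. They reach this through a theorem for fixed bandwidth, and they add a version for prices with jumps. This paper simplifies the proofs of all three results.

Existing proofs fall into two groups. The first conditions on the drift and volatility and applies a central limit theorem for independent arrays. This is the route of Barndorff-Nielsen and Shephard (2004) for realized covariance, and of Kristensen (2010) and Figueroa-López and Li (2020) for spot variance. MW follow it. They compute means and covariances entry by entry, import two approximation lemmas from Kristensen, verify Lyapunov's condition and estimate three drift terms. They then repeat the moment calculation for shrinking bandwidth.

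The second group allows the volatility to depend on the driving Brownian motion and relies on stable limit theorems for martingale arrays. See Jacod and Protter (2012) for the general theory, and Figueroa-López and Wu (2024) and Boniece et al. (2025) for kernel estimators. These works also treat rate-optimal bandwidths or infinitely many jumps, which we do not consider.

We make three simplifications. First, we measure time in units of the bandwidth. The two bandwidth regimes then become one statement, and a single inequality controls the discretization of the kernel. Second, we compute the characteristic function with the drift left in. This replaces the mean calculation, the covariance calculation, the central limit theorem and the drift estimates, and it completes the proof in the setting of the first group. Third, by the Cameron–Martin theorem, a limit that is the same for every drift is independent of the Brownian motion. With an approximation by step processes, this replaces the stable limit theorem of the second group.

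The tools are classical. The closest earlier argument is that of Dalalyan and Yoshida (2011, Section 3.2.1). They diagonalize a centered Gaussian quadratic form to study the Hayashi–Yoshida estimator, and they treat the drift separately. Our Lemma 4 is the noncentral form of their calculation. Koike (2019) applies Gaussian approximation of quadratic forms to spot volatility. Freezing a random coefficient on a coarse grid is standard; see, for example, Corcuera et al. (2014). Mykland and Zhang (2009) use stable convergence to remove a drift by a change of measure, and we use that link in the opposite direction. The identification of jumps by a threshold is due to Mancini (2009), and was applied to kernel estimators by Yu et al. (2014).

Section 2 gives the model and the two theorems for continuous prices. Section 3 adds jumps, and Section 4 concludes. The proofs are in the appendices.

## 2 Kernel Estimation of Covariance

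### 2.1 The Model and the Estimator

On a filtered probability space satisfying the usual conditions, let $W$ be a $d$-dimensional Brownian motion and let

$$X(t)=X(0)+\int_0^t\mu(s)\,ds+\int_0^t\theta(s)\,dW(s),\qquad t\in[0,T]. \tag{1}$$

The spot covariance matrix is $\Sigma=\theta\theta^\top$. We observe $X$ at the times $t_j=j\delta$, where $\delta=T/n$, and write $\Delta_jX=X(t_j)-X(t_{j-1})$. With $K_h(x)=K(x/h)/h$, the estimator and its smoothed target are

$$\widehat{KCV}(\tau)=\sum_{j=1}^nK_h(t_{j-1}-\tau)\,\Delta_jX\,\Delta_jX^\top,\qquad KCV(\tau)=\int_0^TK_h(s-\tau)\Sigma(s)\,ds .$$

The limits involve the array $\Omega_{kl,k'l'}=\Sigma_{kk'}\Sigma_{ll'}+\Sigma_{kl'}\Sigma_{lk'}$. For a real symmetric matrix $A$ it satisfies

$$\tfrac12\sum_{k,l,k',l'}A_{kl}A_{k'l'}\Omega_{kl,k'l'}=\operatorname{tr}[(A\Sigma)^2]=|\theta^\top A\theta|^2 . \tag{2}$$

Here and below, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

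For random symmetric matrices $U_n$ and a random array $\Gamma$, we write $U_n\overset{\mathcal L}{\to}N(0,\Gamma)$ if

$$\mathrm E\big[Ye^{\mathrm i\operatorname{tr}(AU_n)}\big]\to \mathrm E\Big[Y\exp\Big(-\tfrac12\sum A_{kl}A_{k'l'}\Gamma_{kl,k'l'}\Big)\Big]$$

for every real symmetric $A$ and every bounded random variable $Y$. This is stable convergence. By Lévy's continuity theorem, the case $Y=1$ is convergence in law to the mixed normal distribution with conditional covariance $\Gamma$.

### 2.2 Limit Distribution of the Kernel Estimator

Each of the following assumptions is implied by those of MW.

**Assumption A.** The process $\theta$ is adapted and càdlàg. The process $\mu$ is progressively measurable, and $\int_0^T|\mu|^2ds<\infty$ almost surely.

Assumption 2 of MW forces the paths of $\mu$ to be bounded, since an unbounded function has infinite oscillation on some cell of every grid. We do not need their Assumption 1 (independence) or their Assumption 3 (bounds on the variances).

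**Assumption B.** The kernel $K$ is continuously differentiable, $\int K=1$, and $|K(u)|+|K'(u)|\le c(1+|u|)^{-v}$ for some $c<\infty$ and $v>1$.

This is Assumption 5(a,b) of MW. The kernel may change sign and have unbounded support.

**Assumption C.** For an integer $m\ge0$ and a real $\gamma\ge0$, almost every path of $\Sigma$ is $m$ times differentiable near $\tau$, and
$$\Sigma^{(m)}(\tau+x)-\Sigma^{(m)}(\tau)=O(|x|^\gamma)\quad\text{as }x\to0.$$
For an integer $r\ge m+\gamma$, we have $\int|u|^r|K(u)|\,du<\infty$ and $\int u^kK(u)\,du=0$ for $1\le k\le r-1$.

This follows from Assumptions 4 and 5(c) of MW and the condition on $r$ in their Theorem 2. As in Kristensen (2010), the quantity $\mathcal L(\tau,0)$ in their Assumption 4 is the finite limit of the Hölder coefficient at zero. The constant in $O(|x|^\gamma)$ may depend on the path.

**Theorem 1.** *Under Assumptions A and B, for fixed $h>0$ and $\tau\in[0,T]$,*

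$$\delta^{-1/2}\big\{\widehat{KCV}(\tau)-KCV(\tau)\big\}\overset{\mathcal L}{\to}N\Big(0,\int_0^TK_h^2(s-\tau)\Omega(s)\,ds\Big).$$

*Proof.* The normalized error is, up to a vanishing term, a weighted sum of quadratic forms in the returns. Its characteristic function is given by Lemma 4 when the coefficients are deterministic, and the general case reduces to this one. The full argument is in Appendix A. ∎

The main result concerns the spot covariance itself.

**Theorem 2.** *Let $\tau\in(0,T)$ and let Assumptions A–C hold. If $nh\to\infty$ and $nh^{2(m+\gamma)+1}\to0$, then*

$$\sqrt{h/\delta}\,\big\{\widehat{KCV}(\tau)-\Sigma(\tau)\big\}\overset{\mathcal L}{\to}N\Big(0,\ \Omega(\tau)\int_{\mathbb R}K^2(u)\,du\Big).$$

*Proof.* Appendix A covers shrinking bandwidths as well. Appendix B bounds the bias. ∎

**Remark: the independence assumption.** If $(\mu,\theta)$ is independent of $W$, one may condition on it. Both limits then hold for the conditional laws, and Section A.3 can be skipped.

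MW argue by conditioning, but they assume only that $(\mu,\Sigma)$ is independent of $W$. This does not make the returns conditionally Gaussian. For example, take $d=1$, $T=2$ and $\mu=0$. Let $\kappa$ be a fair random sign known at time $0$, and put
$$\theta(s)=\kappa\big(1+(s-1)^+\mathbf 1_{\{\kappa W(1)>0\}}\big).$$
Then $\Sigma$ is independent of $W$, yet it determines the sign of $X(1)-X(0)$. Section A.3 covers such cases, and leverage in general.

## 3 Prices with Jumps: The Threshold Estimator

Now let $X=X^c+J$, where $X^c$ has the form (1) and $J$ is a compound Poisson process. Define

$$\widehat{TCV}(\tau)=\sum_{j=1}^nK_h(t_{j-1}-\tau)\,\Delta_jX\,\Delta_jX^\top\,\mathbf 1_{\{|\Delta_jX|^2\le d\varrho(\delta)\}}. \tag{3}$$

**Assumption D.** The function $\varrho>0$ is deterministic, with $\varrho(\delta)\to0$ and $\delta\log(1/\delta)/\varrho(\delta)\to0$ as $\delta\to0$.

This is Assumption 6 of MW. Their indicator is printed with $|\Delta_jX|$ in place of $|\Delta_jX|^2$, and in that form their Theorem 3 is false. Indeed, $\varrho(\delta)=\delta^{3/4}$ is allowed, and for fixed $h$ it makes the estimator $O(n\delta^{3/2})\to0$. We therefore restore the square. The printed estimator is covered whenever $\varrho^2$ satisfies Assumption D.

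**Theorem 3.** *If Assumption D is added, Theorems 1 and 2 hold for $X=X^c+J$ with $\widehat{TCV}$ in place of $\widehat{KCV}$.*

*Proof.* This is shown in Appendix C. ∎

The fixed-bandwidth part is the corrected Theorem 3 of MW.

## 4 Concluding Remarks

The limit theory of the kernel covariance estimator comes from one Gaussian integral and one bound on a step approximation of the kernel. The small parameter is $\delta/h$ in both bandwidth regimes. Smoothness of $\Sigma$ and the order of the kernel matter only for the bias. Neither the absence of leverage nor a lower bound on the variances is required.

## Appendix A. Proof of Theorem 1

### A.1 Notation

Let $h$ be fixed or tend to zero, with $\varepsilon=\delta/h\to0$. Set $\theta=0$ outside $[0,T)$, so that $KCV(\tau)=\int K(u)\Sigma(\tau+hu)\,du$. For a càdlàg function $f$ on $\mathbb R$, put
$$f_*(u)=\lim_{n\to\infty}f(\tau+hu).$$
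For fixed $h$ this is $f(\tau+hu)$. For $h\to0$ it is $f(\tau)$ if $u\ge0$ and $f(\tau-)$ if $u<0$.

Fix a real symmetric $A$ and a bounded $Y$, and let $U_n=\varepsilon^{-1/2}\{\widehat{KCV}(\tau)-KCV(\tau)\}$. Under Assumptions A and B we prove, in both regimes, that

$$\mathrm E\big[Ye^{\mathrm i\operatorname{tr}(AU_n)}\big]\to\mathrm E\big[Ye^{-V}\big],\qquad V=\int K^2(u)\operatorname{tr}\big[(A\Sigma_*(u))^2\big]\,du. \tag{4}$$

Theorem 1 follows from (4) and (2) on replacing $A$ by $A/\sqrt h$ and substituting $s=\tau+hu$.

The points $u_j=(j\delta-\tau)/h$, $j\in\mathbb Z$, cut the line into cells $[u_{j-1},u_j)$ of length $\varepsilon$. Let $\tilde K$ equal $K(u_{j-1})$ on the $j$th cell. On each cell, $|\tilde K-K|$ is at most the integral of $|K'|$ over that cell. Since $K$ is bounded, it follows that

$$\int|\tilde K-K|\le\varepsilon\int|K'|,\qquad \int|\tilde K^2-K^2|=O(\varepsilon). \tag{5}$$

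For $1\le j\le n$ put

$$a_j=\sqrt\varepsilon\,K(u_{j-1}),\quad x_j=\frac{\Delta_jX}{\sqrt\delta},\quad b_j=\frac1{\sqrt\delta}\int_{t_{j-1}}^{t_j}\mu\,ds,\quad C_j=\frac1\delta\int_{t_{j-1}}^{t_j}\Sigma\,ds .$$

By (5) and the Cauchy–Schwarz inequality,

$$\max_j|a_j|=O(\sqrt\varepsilon),\qquad \sum_ja_j^2\le\int\tilde K^2=O(1),\qquad \sum_j|b_j|^2\le\int_0^T|\mu|^2ds. \tag{6}$$

We have $\varepsilon^{-1/2}\widehat{KCV}(\tau)=\sum_ja_jx_jx_j^\top$. Each path of $\Sigma$ is bounded, so (5) also gives
$$\sum_ja_jC_j=\varepsilon^{-1/2}\int\tilde K(u)\Sigma(\tau+hu)\,du=\varepsilon^{-1/2}KCV(\tau)+O(\sqrt\varepsilon).$$
It is therefore enough to prove (4) with $\operatorname{tr}(AU_n)$ replaced by

$$S_n=\sum_{j=1}^na_j\big\{x_j^\top Ax_j-\operatorname{tr}(AC_j)\big\}.$$

### A.2 Asymptotic normality

Suppose that $\mu$ and $\theta$ are deterministic. Then the $x_j$ are independent with laws $N(b_j,C_j)$. Lemma 4, applied with $B=a_jA$, gives

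$$\mathrm Ee^{\mathrm iS_n}=\exp\Big\{-\sum_ja_j^2\operatorname{tr}[(AC_j)^2]+O\Big(\max_j|a_j|\sum_j\big(a_j^2+|b_j|^2\big)\Big)\Big\}.$$

The remainder is $O(\sqrt\varepsilon)$ by (6). The first sum equals $\int\tilde K^2\operatorname{tr}[(A\tilde C)^2]$, where $\tilde C(u)$ is the average of $\Sigma(\tau+h\,\cdot)$ over the cell containing $u$.

These averages are uniformly bounded. They tend to $\Sigma_*(u)$ at every continuity point of $\Sigma_*$ if $h$ is fixed, and at every $u\ne0$ if $h\to0$. In both cases this is almost every $u$. By (5) and dominated convergence,

$$\mathrm Ee^{\mathrm iS_n}\to e^{-V}. \tag{7}$$

If $(\mu,\theta)$ is independent of $W$, then (7) applies conditionally on $(\mu,\theta)$, and convergence in law is proved.

### A.3 Coefficients that depend on the Brownian motion

*Step 1: finitely many paths.* Keep $\mu$ and $\theta$ deterministic for the moment. For $\phi\in L^2([0,T];\mathbb R^d)$ let
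$$Y_\phi=\exp\Big(\int_0^T\phi^\top dW-\tfrac12\int_0^T|\phi|^2ds\Big),$$
and let $\mathcal W$ be the $\sigma$-field generated by $W$ on $[0,T]$. We use two standard facts (Revuz and Yor, 1999, Chapters VIII and V). Under the probability $Y_\phi\,d\mathrm P$, the process $W-\int_0^\cdot\phi\,ds$ is a Brownian motion. The variables $Y_\phi$ span a dense subspace of $L^2(\mathcal W)$.

Under $Y_\phi\,d\mathrm P$ the drift of $X$ becomes $\mu+\theta\phi$, while $V$ is unchanged. So (7) gives $\mathrm E[Y_\phi e^{\mathrm iS_n}]\to e^{-V}=\mathrm E[Y_\phi e^{-V}]$. Since $|e^{\mathrm iS_n}|=1$, this extends by density to all of $L^2(\mathcal W)$. Since $S_n$ is $\mathcal W$-measurable, we may replace any bounded $Y$ by $\mathrm E[Y\mid\mathcal W]$. Thus (4) holds for deterministic coefficients.

Next let $(\mu,\theta)$ have only finitely many possible paths, with $\theta$ an adapted càdlàg step process. The stochastic integral is then a finite sum. On the event $G$ that a given path occurs, $S_n$ and $V$ coincide with those of the corresponding deterministic model. Applying the last result to $Y\mathbf 1_G$ and summing over $G$ proves (4). Here $\mu$ need not be adapted.

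*Step 2: approximation.* In the general case, set both coefficients to zero from the stopping time $\inf\{s:|\theta(s)|+\int_0^s|\mu|^2>L\}$ onward. This changes nothing outside an event whose probability tends to zero as $L\to\infty$. We may thus assume $|\theta|\le L$ and $\int_0^T|\mu|^2\le L$.

There are pairs $(\mu',\theta')$ as in Step 1, with $|\theta'|\le L$, for which

$$\eta=\Big(\mathrm E\int_0^T|\mu-\mu'|^2ds\Big)^{1/2}+\Big(\mathrm E\int K^2|\theta_*-\theta'_*|^4du\Big)^{1/4}$$

is arbitrarily small. For $\mu'$, use the density of simple functions in $L^2(\mathrm P;L^2[0,T])$. For $\theta'$, partition $[0,T)$ at the points of $\tau+k^{-1}\mathbb Z$, freeze $\theta$ at the left endpoints, and round its entries toward zero to multiples of $1/k$. As $k\to\infty$, we have $\theta'\to\theta$ at continuity points, $\theta'(\tau)\to\theta(\tau)$ and $\theta'(\tau-)\to\theta(\tau-)$. Hence $\theta'_*\to\theta_*$ almost everywhere, and dominated convergence applies.

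*Step 3: comparison.* Primes now mark quantities built from $(\mu',\theta')$, and $c$ denotes constants independent of $n$, $\mu'$ and $\theta'$. With $\xi_j=x_j-b_j$,

$$S_n=\sum_ja_j\big\{\xi_j^\top A\xi_j-\operatorname{tr}(AC_j)\big\}+2\sum_ja_jb_j^\top A\xi_j+\sum_ja_jb_j^\top Ab_j. \tag{8}$$

Put
$$e_j=\Big(\frac1\delta\,\mathrm E\int_{t_{j-1}}^{t_j}|\theta-\theta'|^4ds\Big)^{1/4},\qquad D_n=\Big(\sum_ja_j^2e_j^2\Big)^{1/2}.$$
The Burkholder–Davis–Gundy inequality $\mathrm E|\int H\,dW|^4\le c\,\mathrm E(\int|H|^2ds)^2$ and Jensen's inequality give
$$\|\xi_j\|_{L^4}+\|\xi_j'\|_{L^4}\le c,\qquad \|\xi_j-\xi_j'\|_{L^4}+\|C_j-C_j'\|_{L^2}\le ce_j.$$
We compare the three sums in (8) with their primed versions.

- In the first, the braces differ by $(\xi_j-\xi_j')^\top A(\xi_j+\xi_j')-\operatorname{tr}[A(C_j-C_j')]$. By the Itô isometry these are martingale differences, and their $L^2$ norms are at most $ce_j$. So the sums differ by at most $cD_n$ in $L^2$.
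- In the second, the summands differ by $a_jb_j^\top A(\xi_j-\xi_j')+a_j(b_j-b_j')^\top A\xi_j'$. By Cauchy–Schwarz and (6), applied to $\mu$ and to $\mu-\mu'$, the sums differ by at most $c(D_n+\eta)$ in $L^1$.
- The third sum and its primed version both tend to zero in $L^1$, by (6).

By Cauchy–Schwarz and (6) again,
$$D_n^4\le c\sum_ja_j^2e_j^4=c\,\mathrm E\int\tilde K^2(u)\,|\theta-\theta'|^4(\tau+hu)\,du.$$
So (5) and dominated convergence give $\limsup_nD_n\le c\eta$, and therefore $\limsup_n\mathrm E|S_n-S_n'|\le c\eta$.

The function $\theta\mapsto|\theta^\top A\theta|^2$ is nonnegative and Lipschitz on bounded sets. Hence $V,V'\ge0$ and $\mathrm E|V-V'|\le c\eta$. Applying Step 1 to $(\mu',\theta')$, we obtain
$$\limsup_n\big|\mathrm E[Ye^{\mathrm iS_n}]-\mathrm E[Ye^{-V}]\big|\le c\eta\,\|Y\|_\infty .$$
Letting $\eta\to0$ proves (4). ∎

## Appendix B. Proof of Theorem 2

Let $p=m+\gamma$. The bandwidth conditions give $\varepsilon\to0$ and $h^{2p}\to0$, so $p>0$ and $h\to0$. Thus $\Sigma$ is continuous at $\tau$ and $\Sigma_*\equiv\Sigma(\tau)$. By (4) and (2), it remains to show that $\varepsilon^{-1/2}\{KCV(\tau)-\Sigma(\tau)\}\to0$ almost surely.

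Fix a path. Let $Q$ be the Taylor polynomial of $x\mapsto\Sigma(\tau+x)$ at zero, of order $m$ if $\gamma>0$ and of order $m-1$ if $\gamma=0$. Its degree is less than $p$. For some finite $c$,
$$|\Sigma(\tau+x)-Q(x)|\le c|x|^p\qquad\text{for all }x\in\mathbb R.$$
Near zero this follows from Taylor's theorem and Assumption C. Away from zero it holds because $\Sigma$, extended by zero, is bounded and $\deg Q<p$.

Since $\deg Q\le r-1$, the moment conditions give $\int K(u)Q(hu)\,du=\Sigma(\tau)$. Therefore
$$\varepsilon^{-1/2}|KCV(\tau)-\Sigma(\tau)|\le c\,\sqrt{nh^{2p+1}/T}\int|u|^p|K(u)|\,du\to0 .\qquad∎$$

## Appendix C. Proof of Theorem 3

For a continuous local martingale $M$ starting at zero, $\mathrm E\exp(\lambda M_t-\lambda^2\langle M\rangle_t/2)\le1$. Markov's inequality with $\lambda=\pm x/y$ gives
$$\mathrm P(|M_t|\ge x,\ \langle M\rangle_t\le y)\le2e^{-x^2/(2y)}.$$
Apply this to the $nd$ coordinate increments of $\int\theta\,dW$, with $y=L\delta$ and $x^2=6L\delta\log n$. The probabilities add up to at most $2dn^{-2}$. Use the Borel–Cantelli lemma on the event $\{\sup|\Sigma|\le L\}$ and let $L\to\infty$. The squared drift increments are at most $\delta\int_0^T|\mu|^2$, so

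$$\max_j|\Delta_jX^c|^2=O(\delta\log(1/\delta))\quad\text{almost surely}. \tag{9}$$

Almost surely $J$ has finitely many nonzero jumps, and none at $\tau$. Fix such a path on which (9) holds. For large $n$, each sampling interval contains at most one jump. By (9) and Assumption D, the indicator in (3) then vanishes exactly on the intervals that contain one. So $\widehat{TCV}$ is the estimator $\widehat{KCV}$ of $X^c$ with a fixed number of terms deleted.

For the deleted terms, $t_{j-1}$ stays away from $\tau$. Their weights are therefore bounded uniformly in $h$, because $|K_h(x)|\le\sup_u|uK(u)|/|x|$. By (9), the two estimators differ by $O(\delta\log(1/\delta))=o(\sqrt\delta)$. This is negligible under both normalizations. ∎

## Appendix D. A Gaussian Lemma

**Lemma 4.** *Let $x\sim N(b,C)$ in $\mathbb R^d$, where $C$ may be singular, and let $B$ be real and symmetric. Then*

$$\mathrm E\,e^{\mathrm i\{x^\top Bx-\operatorname{tr}(BC)\}}=e^{-\operatorname{tr}[(BC)^2]+R},\qquad |R|\le\tfrac43|B|^3|C|^3+|B|\,|b|^2\,(1+2|B||C|).$$

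*Proof.* Diagonalizing $C^{1/2}BC^{1/2}$ gives a matrix $F$ with $FF^\top=C$ and $F^\top BF=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. We may take $x=b+Fz$ with $z\sim N(0,I)$. With $\beta=F^\top Bb$,
$$x^\top Bx-\operatorname{tr}(BC)=b^\top Bb+\sum_k\{\lambda_k(z_k^2-1)+2\beta_kz_k\}.$$
By the one-dimensional Gaussian integral, the expectation in the lemma is the exponential of
$$\mathrm i\,b^\top Bb+\sum_k\Big\{g(\lambda_k)-\frac{2\beta_k^2}{1-2\mathrm i\lambda_k}\Big\},\qquad g(\lambda)=-\mathrm i\lambda-\tfrac12\log(1-2\mathrm i\lambda),$$
with the principal logarithm.

For real $\lambda$ we have $|1-2\mathrm i\lambda|\ge1$, so $|g'''|\le8$. Since $g(0)=g'(0)=0$ and $g''(0)=-2$, it follows that $|g(\lambda)+\lambda^2|\le\frac43|\lambda|^3$. The bound on $R$ now follows from
$$\sum_k\lambda_k^2=\operatorname{tr}[(BC)^2]\le|B|^2|C|^2,\qquad |\beta|^2=b^\top BCBb\le|B|^2|C||b|^2 .\qquad∎$$
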